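# Exact Asymptotics of the Optimal Safety Probability for Hypoelliptic Systems with Matched Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic control barrier function (SCBF) certifies an exponential lower bound on the probability of staying in a safe set. For a fixed Lipschitz policy, full-rank noise, and a connected safe set with exterior cones, Jang, Mballo, Tomlin, and Kim showed that this probability is asymptotic to a multiple of $e^{-\gamma t}\psi(x)$, where $\psi$ is an SCBF. This paper treats the largest safety probability achievable by any input. We assume that the input enters through the noise channels and that the uncontrolled diffusion is strong Feller, as it is under Hörmander's condition. The noise may be rank deficient, and the safe set is any bounded open set. Unless it decays faster than every exponential, the optimal safety probability equals $t^{\nu-1}e^{-\gamma^*t}(c\psi^*+o(1))$ uniformly in the state. Here $\psi^*$ is a nonlinear eigenfunction, and $\nu$ is the length of the longest chain of slowest-decaying communicating classes. The remainder is exponentially small when $\nu=1$, and every $\nu\ge1$ occurs for the double integrator on a connected polygon. For Lipschitz coefficients, smooth SCBFs approximate $\psi^*$ at every decay rate above $\gamma^*$, and no SCBF has a smaller rate than $\gamma^*$.

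## I. Introduction

### A. Motivation

Under persistent noise, a controlled system usually leaves a bounded safe set eventually. A designer therefore needs to know how slowly the safety probability can be made to decay, and which initial states are safest in the long run.

Jang, Mballo, Tomlin, and Kim [1] answered this for a prescribed Lipschitz policy $\pi$. Their main result [1, Theorems 4–7] states that the safety probability satisfies

$$Z^\pi(t,\cdot)=c^\pi e^{-\gamma^\pi t}\psi^\pi+O(e^{-at}),\qquad a>\gamma^\pi, \tag{1}$$

and that the dominant eigenfunction $\psi^\pi$ is an SCBF. It requires full-rank noise and a bounded connected safe set with the uniform exterior cone property.

Two questions remain. First, (1) describes one policy, whereas the safest input depends on the remaining horizon and is typically discontinuous. The operator governing the optimal probability is nonlinear, so spectral projections are unavailable. Second, random forces on a mechanical system give rank-deficient noise. That case is studied only numerically in [1, Section VI-D], and its theory is left open there.

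### B. Summary of Contributions

We study the following question:

> What is the exact long-horizon behavior of the best achievable safety probability when the noise may be rank deficient, and can smooth SCBFs certify its decay rate?

For matched inputs and a strong Feller uncontrolled diffusion (Assumptions 1 and 2), Theorem 2 answers the first part on every bounded open set. It needs no boundary regularity, connectedness, or irreducibility. It contains (1) as a special case and determines exactly when a polynomial factor must be added.

For controllable linear uncontrolled dynamics on a convex set containing the origin, no such factor appears (Corollary 2). This covers the rank-deficient example of [1]. On nonconvex polygons, the same system produces every integer power of $t$ (Section V-B).

With rank-deficient noise, the eigenfunction need not vanish at the boundary, so it need not be an SCBF. Theorem 3 shows that, for Lipschitz coefficients, smooth SCBFs approximate it with arbitrarily small loss in decay rate. Finally, Theorem 4 extends (1) to the optimal probability for input-dependent diffusion, under the full-rank and domain assumptions of [1].

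### C. Related Work

*1) Optimal exit rates.* For nondegenerate diffusions on smooth domains, the optimal logarithmic exit rate is a principal eigenvalue [2], [3]. Exit rates for degenerate chains of systems are considered in [4]. Exponential convergence of a nonlinear control semigroup is proved in [5] for nondegenerate reflected diffusions, where the eigenfunction is bounded away from zero. For uniformly parabolic Dirichlet problems, see [6] for fully nonlinear equations on smooth domains and [7] for linear equations on general domains.

*2) Killed degenerate diffusions.* Without control, expansions like (1) are known under irreducibility assumptions for strong Feller processes [8], for hypoelliptic diffusions with noncharacteristic boundary [9], and for kinetic equations in cylinders [10].

*3) Reducible positive operators.* The link between polynomial factors and chains of critical classes goes back to Rothblum [11]. It has been extended to linear operators [12], [13], to absorbed Markov chains [14], and to finite-state dynamic programming [15]. We borrow this organizing idea. For a fixed policy, Theorem 2 is close to that linear theory. Its main new content is the nonlinear, optimally controlled case.

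*4) Barrier functions and proof techniques.* Smooth converse barrier conditions for finite-horizon verification appear in [16], whereas Theorem 3 concerns control and the optimal decay rate. Its proof adapts Ishii's Perron method [17] to smooth subsolutions. Lemma 5 uses the device of Berestycki, Nirenberg, and Varadhan [18] of comparing with the eigenfunction only on a large compact set.

### D. Notation

Throughout, $\Omega\subset\mathbb R^n$ is nonempty, bounded, and open. For Borel $D\subset\Omega$, the spaces $B_b(D)$ and $C_b(D)$ of bounded Borel and bounded continuous functions carry the supremum norm. Their elements are extended by zero outside $D$. Functions in $C_0(\Omega)$ vanish at the boundary, and those in $C_c(\Omega)$ have compact support. Positive constants $C,\kappa$ may change between lines.

A map is *sublinear* if it is subadditive and positively homogeneous. We repeatedly use that a monotone sublinear map satisfies

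$$F\beta-F\eta\le F(\beta-\eta),\qquad |F\beta-F\eta|\le F|\beta-\eta|. \tag{2}$$

## II. Problem Formulation

### A. Safety-Critical Dynamics with Matched Inputs

Consider

$$dX_t=\big[f_0(X_t)+\sigma(X_t)b(X_t,u_t)\big]dt+\sigma(X_t)dW_t,\qquad u_t\in U, \tag{3}$$

where $U$ is a nonempty compact subset of a Euclidean space. Let $\tau$ be the first exit time from $\Omega$.

**Assumption 1 (Matched inputs).** The dynamics have the form (3), with $f_0$ and $\sigma$ globally Lipschitz. The function $b$ is Borel, continuous in $u$, and bounded in norm by $L$.

The *reference process* $X^x$ solves (3) from $x$ with $b=0$. Write

$$Q_t\beta(x)=\mathbb E[\beta(X^x_t)],\qquad P_t\beta(x)=\mathbb E[\beta(X^x_t)1_{\{\tau>t\}}].$$

**Assumption 2 (Strong Feller property).** For every $t>0$ and bounded Borel $\beta$ on $\mathbb R^n$, the restriction of $Q_t\beta$ to $\overline\Omega$ is continuous.

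This holds if $\sigma$ has full row rank on $\overline\Omega$ [19]. It also holds if the coefficients are smooth near $\overline\Omega$ and satisfy the parabolic Hörmander condition there [20]. These conditions are needed only near $\overline\Omega$, because the probability of leaving a neighborhood of $\overline\Omega$ by time $s$ tends to zero uniformly as $s\to0$. Both assumptions are in force except in Section IV-D.

We use the standard weak formulation. An *input* is a progressively measurable $U$-valued process on Wiener space. With $b_s=b(X^x_s,u_s)$, put

$$\mathcal M^u_t=\exp\Big(\int_0^t b_s\cdot dW_s-\frac12\int_0^t|b_s|^2ds\Big).$$

By Girsanov's theorem, $X^x$ solves (3) on $[0,t]$ under the measure with density $\mathcal M_t^u$. Define

$$T^u_t\beta(x)=\mathbb E[\mathcal M^u_t\beta(X^x_t)1_{\{\tau>t\}}],\qquad S_t\beta=\sup_uT^u_t\beta .$$

The *optimal safety probability* and its decay rate are

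$$Z^*(t,\cdot)=S_t1,\qquad \gamma^*=-\lim_{t\to\infty}\frac1t\log\|S_t1\|\in[0,\infty].$$

Fixed policies are special cases. For a Borel policy $\pi$, replace $b(x,u)$ by $b(x,\pi(x))$. For the Lipschitz closed loops of [1], whose diffusion may depend on the input, take the closed-loop coefficients as $f_0,\sigma$ and set $b=0$.

### B. Stochastic Control Barrier Functions

Let $\mathcal A^u$ be the generator of (3) at the input value $u$.

**Definition 1.** A function $h\in C^2(\Omega)\cap C(\overline\Omega)$ is an *SCBF with decay rate* $\gamma\ge0$ if $\max h>0$, $h\le0$ on $\partial\Omega$, and some Borel backup policy $\pi$ satisfies $\mathcal A^\pi h+\gamma h\ge0$ in $\Omega$.

The definition in [1] requires $\pi$ to be Lipschitz. Theorem 3 meets that requirement for input-affine systems with convex $U$. Itô's formula gives the usual bound

$$Z^*(t,x)\ge Z^\pi(t,x)\ge e^{-\gamma t}h(x)/\max h. \tag{4}$$

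## III. The Operator-Theoretic Approach

We first compare the nonlinear operators $S_t$ with the linear operators $P_t$. This gives compactness of increments of $S_t$, and a decomposition of $\Omega$ that does not depend on the input.

### A. Dynamic Programming for the Optimal Safety Probability

**Lemma 1.** *The maps $S_t$ form a semigroup of monotone sublinear maps on $B_b(\Omega)$, with $\|S_t\beta\|\le\|\beta\|$ and $T^u_{s+t}\beta\le T^u_sS_t\beta$. For $\beta,w\in B_b(\Omega)$,*

$$\|S_t(\beta+w)-S_t\beta-P_tw\|\le(e^{L^2t}-1)^{1/2}\|w\|. \tag{5}$$

*If $0\le w\le1$, then also*

$$e^{-L^2t}(P_tw)^2\le S_t(\beta+w)-S_t\beta\le e^{L^2t/2}(P_tw)^{1/2}. \tag{6}$$

*Proof.* The inputs are separable under local convergence in $dt\otimes d\mathbb P$ measure. For each $x$, the map $u\mapsto\mathcal M^u_t$ is continuous into $L^1$. The supremum may therefore be taken over one countable family of inputs. Hence $S_t\beta$ is Borel, and an $\varepsilon$-optimal member of the family can be selected as a Borel function of $x$.

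Freezing the Brownian path up to time $s$ turns an input into an input for the shifted Brownian motion. This gives $T^u_{s+t}\beta\le T^u_sS_t\beta$. Switching at time $s$ to the $\varepsilon$-optimal input for $X_s$ gives $S_{s+t}\beta\ge S_sS_t\beta-\varepsilon$. The semigroup property follows. Monotonicity, sublinearity, and the norm bound are immediate.

The increment $S_t(\beta+w)-S_t\beta$ lies between $\inf_uT^u_tw$ and $\sup_uT^u_tw$. Both $\mathbb E(\mathcal M^u_t)^2$ and $\mathbb E(\mathcal M^u_t)^{-1}$ are at most $e^{L^2t}$. The Cauchy–Schwarz inequality now gives (5) and (6). ∎

### B. Compactness of the Killed Semigroup

Choose $(x_j)$ dense in $\overline\Omega$, and let $m=\sum_{j,k\ge1}2^{-j-k}Q_{1/k}(x_j,\cdot)$. By Assumption 2, $m$ dominates $Q_{1/k}(x,\cdot)$ for every $x\in\overline\Omega$. It therefore dominates every $P_t(x,\cdot)$ with $t>0$.

**Lemma 2.** *Let $t>0$.*

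1. *If Borel sets $B_l\subset\Omega$ decrease to an $m$-null set, then $\|S_t1_{B_l}\|\to0$. In particular, each Borel $B\subset\Omega$ contains compact sets $K$ with $\|S_t1_{B\setminus K}\|$ arbitrarily small.*
2. *The quotients $(S_t\beta-S_t\eta)/\|\beta-\eta\|$, for $\beta\ne\eta$, form a relatively compact subset of $C_b(\Omega)$. The same holds for $P_t$.*

*Proof.* Suppose that bounded functions $g_l\ge0$ on $\Omega$ decrease to a function vanishing $m$-a.e. For $1/k\le t$, Dini's theorem gives

$$\|P_tg_l\|\le\sup_{\overline\Omega}Q_{1/k}g_l\to0. \tag{7}$$

With (6) and inner regularity of $m$, this proves part 1.

The argument for $P_t$ is classical. A bounded sequence $\beta_l$ has a subsequence converging weak-$*$ in $L^\infty(m)$ to some $\beta$. Along it, $P_{t/2}\beta_l\to P_{t/2}\beta$ pointwise. Apply (7) at time $t/2$ to $g_l=\sup_{i\ge l}|P_{t/2}(\beta_i-\beta)|$. This gives $P_t\beta_l\to P_t\beta$ uniformly, so $P_t$ is compact. Moreover,

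$$|P_t\beta(x)-Q_sP_{t-s}\beta(x)|\le\|\beta\|\,\mathbb P_x(\tau\le s).$$

The right side tends to zero locally uniformly as $s\to0$, so $P_t\beta$ is continuous.

Finally, apply (5) at time $s$ to $S_{t-s}\beta$ and $S_{t-s}\eta$. Each quotient lies within $(e^{L^2s}-1)^{1/2}$ of the image of the unit ball under $P_s$. Since $s$ is arbitrarily small, the quotients are continuous and form a totally bounded set. ∎

### C. Communicating Classes

Write $x\leadsto y$, read "$x$ leads to $y$", if for each open neighborhood $V$ of $y$ there is $t\ge0$ with $P_t1_V(x)>0$. This relation is reflexive. It is transitive because the sets $\{P_t1_V>0\}$ are open.

The set $R(x)=\{y:x\leadsto y\}$ is closed in $\Omega$ and carries every $P_t(x,\cdot)$. Thus $S_t\beta(x)$ depends only on the values of $\beta$ on $R(x)$. A *class* is an equivalence class of the relation $x\leadsto y\leadsto x$. Classes are Borel, since $\{y:y\leadsto x\}$ is a $G_\delta$ set.

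A Borel set $E$ is *absorbing* if $R(x)\subset E$ for all $x\in E$. It is a *block* if $x\leadsto y\leadsto z$ and $x,z\in E$ imply $y\in E$. Classes, absorbing sets, and differences of absorbing sets are blocks, and each block is a union of classes.

No state reached outside a block leads back to it. Hence $S^E_t\beta=1_ES_t(1_E\beta)$ is a semigroup for every block $E$. By submultiplicativity, its *rate*

$$\gamma_E=-\lim_{t\to\infty}\frac1t\log\|S^E_t1\|$$

exists in $[0,\infty]$. Passing to a smaller block cannot decrease the rate.

We use the nonlinear Krein–Rutman theorem [21] in the following form. Let $G$ be a continuous, compact, monotone, positively homogeneous self-map of the positive cone of a Banach lattice. Let $\|G^k\|$ be the supremum of $\|G^k\beta\|$ over $\beta\ge0$ with $\|\beta\|\le1$. If $r=\lim\|G^k\|^{1/k}>0$, then $G\psi=r\psi$ for some $\psi\ge0$ of norm one.

**Lemma 3.** *Every block $E$ with $\gamma_E<\infty$ contains a class of rate $\gamma_E$. For each $\Gamma<\infty$, only finitely many classes have rate at most $\Gamma$.*

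*Proof.* Put $r=e^{-\gamma_E}$ and choose $\psi\ge0$ of norm one with $S_1^E\psi=r\psi$. Let $O=\{\psi>0\}$. Choose a compact $K\subset O$ with $\|S_11_{O\setminus K}\|<r$.

For $x\in O$ and $A=R(x)\cap O$, we have $r\psi=S_1(1_A\psi)$ on $A$. Taking suprema over $A$ gives $r\le\|S_11_A\|$. Therefore $R(x)$ meets $K$.

A chain of the compact sets $R(x)\cap K$, $x\in K$, has a common point $z$, and $R(z)\cap K$ is a lower bound for it. Zorn's lemma gives a minimal set $R(x_0)\cap K$. Any $y\in R(x_0)\cap O$ leads to some $z\in K$, and minimality gives $z\leadsto x_0$. Thus $R(x_0)\cap O$ lies in the class $D$ of $x_0$. It follows that $r^k\psi(x_0)=S_k\psi(x_0)\le S_k1_D(x_0)$, so $\gamma_D=\gamma_E$.

If infinitely many classes $D_i$ had rate at most $\Gamma$, each would satisfy $\|S_11_{D_i}\|\ge e^{-\Gamma}$. The sets $\bigcup_{i\ge l}D_i$ would then contradict Lemma 2. ∎

With rank-deficient noise, travel between states may take a minimum time. The next lemma replaces the immediate positivity used in [1].

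**Lemma 4.** *Let $D$ be a class of finite rate.*

1. *The set $O_D$ of states leading to $D$ is open, and equals $\{x:P_t1_D(x)>0\text{ for some }t>0\}$.*
2. *If $x\in D$ and $V\ne\emptyset$ is relatively open in $D$, then $P_t1_V(x)>0$ for all large $t$.*

*Proof.* For Borel $B\subset D$, put $\mu_x(B)=\int_0^\infty e^{-t}P_t1_B(x)\,dt$. This is continuous in $x\in\Omega$, and $\mu_x(B)\ge e^{-s}P_s[\mu_\cdot(B)](x)$. Hence $x\leadsto y$ and $\mu_y(B)>0$ imply $\mu_x(B)>0$. In particular, the measures $\mu_x$, $x\in D$, are mutually equivalent. Let $\mu$ be one of them.

Since $\gamma_D<\infty$, (6) gives an $x\in D$ with $P_11_D(x)>0$. As $D$ is a block, $P_t1_D(x)$ is nonincreasing in $t$, so $\mu\neq0$. Thus $\mu_y(D)>0$ for all $y\in O_D$. Conversely, $P_t1_D(y)>0$ forces $R(y)$ to meet $D$. This proves part 1.

For part 2, let $J(x,y)=\{t>0:y\in\operatorname{supp}P_t(x,\cdot)\}$. Using a countable base shows that $t\in J(x,y)$ is a Borel condition on $(t,x,y)$. The Markov property and Lemma 2 give

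$$J(x,y)+J(y,z)\subset J(x,z).$$

Fix $x\in D$, and let $N$ be the set of $y\in D$ for which $J(x,y)$ is Lebesgue null. By Fubini's theorem, $m(N\cap\operatorname{supp}P_t(x,\cdot))=0$ for almost every $t$. Hence $\mu_x(N)=0$, and so $\mu(N)=0$.

This holds for every starting point in $D$. A second use of Fubini's theorem gives $y,z\in D$ such that $J(x,z)$, $J(z,y)$, and $J(y,z)$ all have positive measure. By Steinhaus's theorem, $J(z,y)+J(y,z)$ contains an interval. The additive semigroup $J(z,z)$ therefore contains a half-line, and so does $J(x,z)$.

Write $V=V'\cap D$ with $V'\subset O_D$ open. Choose $s$ with $P_s1_{V'}(z)>0$. Then $P_{t+s}1_{V'}(x)>0$ for all $t\in J(x,z)$. Since $R(x)\cap O_D=D$, this quantity equals $P_{t+s}1_V(x)$. ∎

## IV. The Optimal Dominant Eigenfunction

We prove exponential convergence within one class and then assemble the classes. The resulting eigenfunction is then used to construct smooth SCBFs.

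### A. Spectral Analysis Within a Class

The following lemma is the nonlinear substitute for a spectral gap. It contracts the distance to the eigenfunction's ray, and needs no comparison with the eigenfunction near the boundary.

**Lemma 5.** *Let $\mathcal E=B_b(D)$, or let $D=\Omega$ and $\mathcal E=C_0(\Omega)$. Let $F_t$ be a semigroup of monotone sublinear maps on $\mathcal E$ with $\|F_t\beta\|\le e^{\gamma t}\|\beta\|$ for some $\gamma$. Put $F=F_1$, and suppose that $F\psi=\psi$ for some $\psi\ge0$ of norm one. Assume the following.*

- *(A1) The quotients $(F\beta-F\eta)/\|\beta-\eta\|$ form a relatively compact subset of $C_b(D)$.*
- *(A2) For each $x\in D$ and nonzero continuous $w\ge0$ in $\mathcal E$, we have $F^k(-w)(x)<0$ for all large $k$.*
- *(A3) For some nonempty compact $K\subset D$, either $\mathcal E=B_b(D)$ and $\|F1_{D\setminus K}\|\le\frac12$, or $F\beta\le\frac12\|\beta\|$ outside $K$ for all $\beta\ge0$.*

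*Put $d(\beta)=\min_{a\ge0}\|\beta-a\psi\|$. Then $\psi>0$ on $D$, and $F_t\psi=\psi$ for all $t$. The maps $F_t$ have a common Lipschitz constant $M$. There are an integer $N\geq1$ and a functional $\ell$ such that, for all $\beta\ge0$ and $t\ge0$,*

$$d(F^N\beta)\le\tfrac12d(\beta),\qquad \|F_t\beta-\ell(\beta)\psi\|\le Ce^{-\kappa t}d(\beta). \tag{8}$$

*The functional $\ell$ is monotone, sublinear, and $M$-Lipschitz, with $\ell\circ F_t=\ell$ and $\ell(\psi)=1$.*

*Proof.* *Step 1: Boundedness.* By (A1), $\psi$ is continuous. By (A2), at each point $\psi=F^k\psi\ge-F^k(-\psi)>0$ for large $k$. Either alternative in (A3) gives

$$\eta\le\tfrac12\|\beta\|+\psi\sup_K\frac{\max(\beta,\eta)}{\psi}\qquad\text{if }\beta\ge0\text{ and }0\le\eta\le F\beta. \tag{9}$$

For the first alternative, split $\beta$ over $K$ and its complement. For the second, split $\eta$.

Taking $\eta=F\beta$ yields $F\beta\le C\|\beta\|\psi+\beta'$, where $\beta'=(F\beta-C\|\beta\|\psi)^+$ has norm at most $\frac12\|\beta\|$. Iteration gives $\|F^k\beta\|\le(2C+1)\|\beta\|$. By (2), the $F_t$ have a common Lipschitz constant $M$. In particular, $d(F^k\beta)\le Md(\beta)$.

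*Step 2: A limit of normalized errors.* Suppose that no $N$ satisfies the first inequality in (8). After scaling, there are $\beta_j\ge0$ and $a_j\ge0$ with

$$d(\beta_j)=\|\beta_j-a_j\psi\|=1,\qquad d(F^j\beta_j)>\tfrac12.$$

Then $d(F^k\beta_j)>1/(2M)$ for $k\le j$. By (A1) and Step 1, the functions $F^k\beta_j-a_j\psi$, $k\ge1$, lie in one compact subset of $C_b(D)$. Along a diagonal subsequence in $j$, they converge to functions $w_k$. Set

$$c=\limsup_{k\to\infty}\max_K\frac{w_k}{\psi},\qquad y_k=w_k-c\psi.$$

Since $F^k\beta_j\ge0$, we have $c\ge\limsup_j(-a_j)$. Thus $a_j'=(a_j+c)^+$ satisfies $a_j'-a_j\to c$, and $y_k=\lim_j(F^k\beta_j-a_j'\psi)$. Each $a'_j\psi$ is a fixed point of $F$. Using (2), we obtain

$$\|y_k\|\ge\frac1{2M},\qquad y_{k+i}\le F^iy_k. \tag{10}$$

*Step 3: Contradiction.* By the choice of $c$, $\max_K(y_k^+/\psi)\to0$. Since $y_{k+1}^+\le Fy_k^+$, (9) gives $\|y_{k+1}^+\|\le\frac12\|y_k^+\|+o(1)$. Hence $\|y_k^+\|\to0$.

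Choose $k_l\to\infty$ such that $\max_K(y_{k_l}/\psi)\to0$ and $y_{k_l-i}\to\eta_i$ for every $i\ge0$. The $\eta_i$ lie in a compact subset of $C_b(D)$, and

$$\eta_i\le0,\qquad \|\eta_i\|\ge\frac1{2M},\qquad \eta_0\le F^i\eta_i.$$

Moreover, $\eta_0(x_0)=0$ for some $x_0\in K$.

Let $\eta$ be a cluster point of $(\eta_i)$, and put $w=(-\eta-1/(4M))^+$. Then $w\ne0$, and $\eta_i\le-w$ for infinitely many $i$. For large such $i$, (A2) gives $0=\eta_0(x_0)\le F^i(-w)(x_0)<0$. This contradiction proves the contraction.

*Step 4: Convergence.* It follows that $d(F^k\beta)\le Ce^{-\kappa k}d(\beta)$. Also $\|F^{k+i}\beta-F^k\beta\|\le(M+1)d(F^k\beta)$. Thus $F^k\beta$ converges at the stated rate to a multiple $\ell(\beta)\psi$.

In particular, every nonnegative fixed point of $F$ is a multiple of $\psi$. Hence $F_t\psi=c(t)\psi$, where $c$ is bounded and multiplicative, with $c(1)=1$. Boundedness gives $c\le1$, and $c(t)c(k-t)=1$ then gives $c\equiv1$. The Lipschitz bound extends (8) to real times. The properties of $\ell$ pass to the limit from those of $F_t$. ∎

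**Theorem 1 (Dominant eigenpair of a class).** *Under Assumptions 1 and 2, let $D$ be a class of finite rate. Then $F_t=e^{\gamma_Dt}S^D_t$ has a unique nonnegative fixed point $\psi_D$ of norm one, and all conclusions of Lemma 5 hold on $B_b(D)$.*

*Proof.* The Krein–Rutman theorem provides a fixed point of $F_1$. Lemma 2 gives (A1) and the first alternative of (A3). For $0\le w\le1$, (6) gives $S_k(-w)\le-e^{-L^2k}(P_kw)^2$. Hence Lemma 4 gives (A2). ∎

### B. Asymptotics of the Optimal Safety Probability

Suppose that $\gamma^*<\infty$. Call a class *critical* if its rate is $\gamma^*$. By Lemma 3, there are finitely many critical classes, and at least one. The *height* $\nu(x)$ is the largest $j\geq0$ for which there are distinct critical classes with

$$x\leadsto D_1\leadsto\cdots\leadsto D_j.$$

Put $\nu^*=\max\nu\geq1$. A *dominant eigenfunction* is a function $0\le\psi\in C_b(\Omega)$ of norm one with $S_t\psi=e^{-\gamma^*t}\psi$ for all $t\ge0$.

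**Theorem 2 (Exact asymptotics).** *Let Assumptions 1 and 2 hold on a bounded open set $\Omega$. If $\gamma^*=\infty$, then $\|Z^*(t,\cdot)\|$ decays faster than every exponential. Otherwise the following hold.*

1. *There are $c^*>0$ and a dominant eigenfunction $\psi^*$, positive exactly on $\{\nu=\nu^*\}$, such that, uniformly on $\Omega$,*

$$Z^*(t,\cdot)=t^{\nu^*-1}e^{-\gamma^*t}\big(c^*\psi^*+o(1)\big). \tag{11}$$

2. *If $\nu^*=1$, then $c^*\ge1$ and, for some $a>\gamma^*$,*

$$Z^*(t,\cdot)=c^*e^{-\gamma^*t}\psi^*+O(e^{-at}). \tag{12}$$

3. *If there is only one critical class, the dominant eigenfunction is unique.*
4. *Every $x$ with $\gamma(x):=\gamma_{R(x)}<\infty$ satisfies $Z^*(t,x)\sim c(x)t^{k(x)-1}e^{-\gamma(x)t}$ with $c(x)>0$. Here $k(x)$ is the largest number of classes in a chain of classes of rate $\gamma(x)$ within $R(x)$.*

*Expansions (11) and (12) also hold for $S_t\beta$ whenever $\beta\in C_b(\Omega)$ is everywhere positive. The positive constant and the eigenfunction may then depend on $\beta$.*

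*Proof.* The case $\gamma^*=\infty$ follows from the definition. Otherwise put

$$F_t=e^{\gamma^*t}S_t,\qquad F=F_1,\qquad v_k=F^k\beta,\qquad E_j=\{\nu\le j\}.$$

The sets $E_j$ are Borel by Lemma 4, and they are absorbing. Since $E_0$ contains no critical class, Lemma 3 gives $\gamma_{E_0}>\gamma^*$. Thus $v_k\to0$ exponentially on $E_0$.

We prove the following statement by induction for $1\le j\le\nu^*$.

> There is $g_j\ge0$ on $E_j$, positive exactly where $\nu=j$, such that $F_tg_j=g_j$ on $E_j$ for all $t$, and $k^{1-j}v_k\to g_j$ uniformly on $E_j$. The convergence is exponential if $j=1$.

Fix a critical class $D$ of height $j$. Every state reached from $D$ lies in $D\cup E_{j-1}$, since a chain from such a state outside $D$ can be extended by prefixing $D$. Let $\psi,\ell,d,N,M$ be given by Theorem 1. Write $F_D=e^{\gamma^*}S^D_1$ and $z_k=1_Dv_k$. Then

$$z_{k+i}=1_DF^i(z_k+1_{E_{j-1}}v_k),\qquad 0\le z_{k+i}-F_D^iz_k\le e^{\gamma^*i}\|1_{E_{j-1}}v_k\|. \tag{13}$$

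In particular,

$$d(z_{k+N})\le\tfrac12d(z_k)+C\|1_{E_{j-1}}v_k\|. \tag{14}$$

Since $\ell(\eta)\le M\|F_D\eta\|$, Lemma 2 provides a compact $K\subset D$ with $\ell(1_{D\setminus K})\le\frac12$. Then $\ell(1_K)\ge\frac12$, so $\ell(z_0)>0$.

*Step 1: A critical class of height one.* If $j=1$, the last terms in (13) and (14) decay exponentially in $k$. Therefore $\ell(z_k)$ increases exponentially fast to some $c_D>0$, and $d(z_k)\to0$ exponentially. By (8) at $t=0$, $z_k\to c_D\psi$ exponentially.

*Step 2: A constant contribution from lower classes.* Let $j\ge2$ and $g=g_{j-1}$. For $0\le\eta\in B_b(D)$, put $\Phi\eta=1_DF(\eta+g)$. Since $Fg=g$ on $E_{j-1}$,

$$\Phi^i\eta=1_DF^i(\eta+g),\qquad \Phi^i\eta-\Phi^i\eta'\le F_D^i(\eta-\eta'). \tag{15}$$

Thus every $\Phi^i$ is $M$-Lipschitz. Define $\Delta_i(a)=\ell(\Phi^i(a\psi))-a$ for $a\ge0$. We claim that, for some $\alpha>0$,

$$\sup_{a\ge0}\Big|\frac{\Delta_i(a)}{i}-\alpha\Big|\to0\qquad(i\to\infty). \tag{16}$$

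By (15), $\Delta_i$ is nonincreasing in $a$. The functions $y_k=\Phi^k0$ satisfy

$$F_D^iy_k\le y_{k+i}\le F_D^iy_k+y_i. \tag{17}$$

Hence $\ell(y_k)$ is subadditive, and $\ell(y_k)/k\to\alpha$ for some $\alpha\ge0$. This gives the upper bound $\Delta_i(a)\le\Delta_i(0)=\alpha i+o(i)$.

We next show that $\alpha>0$. By (6), $P_sg>0$ wherever $g>0$, so the open sets $\{P_tg>0\}$ increase with $t>0$. They cover $D$ by Lemma 4, because $D$ leads to a critical class of height $j-1$. Thus $P_ig$ has a positive minimum on $K$ for some integer $i$. By (6), there is $\delta>0$ with $\Phi^i(a\psi)\ge a\psi+\delta1_K$ for all $a\ge0$. Equivalently useful is its consequence

$$(a+\delta)\psi\le\Phi^i(a\psi)+\delta1_{D\setminus K}.$$

Induction using (15) gives

$$k\delta\psi\le y_{ki}+\delta\sum_{l=0}^{k-1}F_D^{li}1_{D\setminus K}.$$

Applying $\ell$ yields $\ell(y_{ki})\ge k\delta/2$, so $\alpha>0$.

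By (8) and (17), $d(y_k)$ is bounded, and hence so is $\|y_k-\ell(y_k)\psi\|$. Now fix arbitrary $i$ and $a$. For large $k$ we have $\ell(y_k)\ge a$, and therefore

$$\ell(y_{k+i})-\ell(y_k)\le\Delta_i(\ell(y_k))+C\le\Delta_i(a)+C.$$

Here $C$ is independent of $i$ and $a$. Averaging over $k,k+i,k+2i,\dots$ gives $\alpha i\le\Delta_i(a)+C$. This proves (16).

*Step 3: A critical class of height $j\ge2$.* The induction hypothesis, (14), and (8) give

$$\|z_k-\ell(z_k)\psi\|\le Ck^{j-2}. \tag{18}$$

For fixed $i$, (13) and homogeneity give $k^{2-j}z_{k+i}=\Phi^i(k^{2-j}z_k)+o(1)$. With $a_k=k^{2-j}\ell(z_k)$, it follows that

$$\limsup_{k\to\infty}\big|k^{2-j}\big(\ell(z_{k+i})-\ell(z_k)\big)-\Delta_i(a_k)\big|\le C,$$

where $C$ is independent of $i$. Given $\varepsilon>0$, (16) therefore provides an $i$ such that, for all large $k$,

$$|\ell(z_{k+i})-\ell(z_k)-\alpha ik^{j-2}|\le\varepsilon ik^{j-2}.$$

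Sum along each residue class modulo $i$, and then let $\varepsilon\to0$. This gives $k^{1-j}\ell(z_k)\to\alpha/(j-1)$. By (18), $k^{1-j}z_k\to c_D\psi$ with $c_D=\alpha/(j-1)>0$.

*Step 4: The remaining states of height $j$.* Let $A$ be the union of $E_{j-1}$ and the critical classes of height $j$. It is absorbing. We have shown that $k^{1-j}v_k\to h$ uniformly on $A$, where $h=\sum_Dc_D\psi_D$ and the sum runs over these classes. Also $F_th=h$ on $A$.

The block $B=E_j\setminus A$ contains no critical class. By Lemma 3, $\|1_BF^i1_B\|\le\frac12$ for some $i$. Hence $\eta\mapsto1_BF^i(\eta+h)$ is a contraction on $B_b(B)$ that preserves nonnegativity. Consequently $h$ has a unique bounded extension $g_j$ to $E_j$ with $F^ig_j=g_j$ there, and $g_j\geq0$.

The function $F_tg_j$ is another such extension, so $F_tg_j=g_j$ on $E_j$. Every $x\in B$ leads to a critical class of height $j$. Lemma 4 and (6) then give $g_j(x)>0$.

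Put $e_k=\|1_B(k^{1-j}v_k-g_j)\|$. By (2),

$$e_{k+i}\le\tfrac12e_k+C\|1_A(k^{1-j}v_k-h)\|+C\Big(1-\big(\tfrac{k}{k+i}\big)^{j-1}\Big).$$

Thus $e_k\to0$, exponentially if $j=1$. The induction is complete.

*Step 5: Conclusion.* Write $g_{\nu^*}=c^*\psi^*$ with $\|\psi^*\|=1$. This function is continuous by Lemma 2. Applying $F_s$, $0\le s<1$, extends the convergence to real times and gives (11) and (12). If $\nu^*=1$ and $\beta=1$, then $F_t1\ge\psi^*$ gives $c^*\ge1$.

Suppose that $D$ is the only critical class. A dominant eigenfunction vanishes on $E_0$ and is a multiple of $\psi_D$ on $D$. Its extension is unique by Step 4, which proves part 3.

The whole argument applies to the absorbing set $R(x)$ in place of $\Omega$. There $x$ has maximal height, which proves part 4. ∎

Under the assumptions of [1], the closed loop has the single class $\Omega$, and (12) reduces to (1). In general, a purely exponential leading term occurs exactly when no critical class leads to another. The theorem also gives convergence of a nonlinear power iteration.

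**Corollary 1.** *Under Assumptions 1 and 2, let $\gamma^*<\infty$ and $t>0$. From any everywhere positive $\psi_0\in C_b(\Omega)$, the iterates $\psi_{k+1}=S_t\psi_k/\|S_t\psi_k\|$ converge uniformly to a dominant eigenfunction. The convergence is geometric if $\nu^*=1$.*

*Proof.* For $k\geq1$, homogeneity gives $\psi_k=S_{kt}\psi_0/\|S_{kt}\psi_0\|$. Apply Theorem 2. ∎

### C. Smooth SCBFs with Nearly Optimal Decay Rate

The eigenfunction can violate the boundary condition in Definition 1, as Section V-B shows. We approximate it by smooth functions. The key observation is that, for matched inputs, a smoothed maximum of two strict subsolutions is again a subsolution.

Define the sublinear map $\mathcal Vg=\sup_u\int_0^\infty e^{-t}T^u_tg\,dt$.

**Lemma 6.** *Suppose that $b$ is Lipschitz on $\overline\Omega\times U$, and let $0\le g\in C_c(\Omega)$. Let $\mathcal H$ be the set of $\phi\in C^\infty(\mathbb R^n)$ with*

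$$\phi<0\ \text{ on }\partial\Omega,\qquad \mathcal G\phi:=\max_{u\in U}\mathcal A^u\phi-\phi+g>0\ \text{ on }\overline\Omega.$$

*Every $\phi\in\mathcal H$ satisfies $\phi\le\mathcal Vg$ in $\Omega$. If a continuous function $\eta$ satisfies $\eta<\mathcal Vg$ on a compact subset of $\Omega$, then $\eta<\phi$ there for some $\phi\in\mathcal H$.*

*Proof.* The first claim follows from Itô's formula under a Borel maximizing policy. Put $v=\sup_{\phi\in\mathcal H}\phi$ on $\overline\Omega$. This function is bounded and lower semicontinuous. It is nonnegative because negative constants belong to $\mathcal H$.

*Step 1: Smoothed maxima.* Let $\chi$ be the convolution of $s^+$ with a smooth even probability density that is supported in $[-1,1]$ and nonincreasing on $[0,1]$. Then $\chi(s)=s^+$ for $|s|\ge1$, and

$$s^+\le\chi(s)\le s^++1,\qquad \chi(s)-s\chi'(s)\le1,\qquad \chi'(1-\chi')\le\chi''.$$

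The last inequality holds because monotonicity of the density gives $\chi'\le\chi''$ on $(-\infty,0]$ and $1-\chi'\le\chi''$ on $[0,\infty)$.

For smooth $\phi_1,\phi_2$, set

$$\phi=\phi_2+\varepsilon\chi\Big(\frac{\phi_1-\phi_2}{\varepsilon}\Big),\qquad\theta=\chi'\Big(\frac{\phi_1-\phi_2}{\varepsilon}\Big),\qquad r=|\sigma^\top\nabla(\phi_1-\phi_2)|.$$

The only nonlinear term in $\mathcal G\phi$ is $\max_ub\cdot\sigma^\top\nabla\phi$, which is $L$-Lipschitz in $\sigma^\top\nabla\phi$. The chain rule gives

$$\begin{aligned}\mathcal G\phi&\ge\theta\mathcal G\phi_1+(1-\theta)\mathcal G\phi_2+\theta(1-\theta)\Big(\frac{r^2}{2\varepsilon}-2Lr\Big)-\varepsilon\\&\ge\min(\mathcal G\phi_1,\mathcal G\phi_2)-(1+L^2)\varepsilon.\end{aligned} \tag{19}$$

For small $\varepsilon$, any two members of $\mathcal H$ thus have an upper bound in $\mathcal H$. By compactness, a continuous function strictly below $v$ on a compact set is strictly below one member of $\mathcal H$ there. It remains to prove $v\ge\mathcal Vg$.

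*Step 2: Supersolution property.* Suppose that $\eta$ is smooth, that $v-\eta$ has a strict local minimum of value zero at $x_0\in\Omega$, and that $\mathcal G\eta(x_0)>0$. Choose a closed ball $B\subset\Omega$ about $x_0$ and $\delta>0$ such that $\mathcal G(\eta+\delta)>0$ on $B$ and $\eta+\delta<v$ on $\partial B$.

Take $\phi_2\in\mathcal H$ with $\phi_2>\eta+\delta$ on $\partial B$. For small $\varepsilon$, the smoothed maximum of $\eta+\delta$ and $\phi_2$ equals $\phi_2$ near $\partial B$. Extend it by $\phi_2$ outside $B$. By (19), the result belongs to $\mathcal H$, yet it exceeds $v$ at $x_0$. This contradiction shows that $v$ is a viscosity supersolution of

$$w-\max_u\mathcal A^uw=g\qquad\text{in }\Omega. \tag{20}$$

*Step 3: Comparison.* Modify the coefficients outside $\overline\Omega$ to be bounded and Lipschitz. This leaves $\mathcal Vg$ unchanged. For nonempty compact $K\subset\Omega$, put $\rho=\min(1,\operatorname{dist}(\cdot,K))$ and

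$$w_k(x)=\sup\,\mathbb E_x\int_0^\infty\exp\Big(-t-k\int_0^t\rho(X_s)ds\Big)g(X_t)\,dt,$$

with the supremum over all controlled weak solutions. This value function is a continuous viscosity solution of $(1+k\rho)w-\max_u\mathcal A^uw=g$ on $\mathbb R^n$ [22]. Since $w_k\ge0$, it is a subsolution of (20).

The comparison principle for Lipschitz coefficients [17, Theorem 3.3 and Example 3.6] gives $w_k\le v+\max_{\partial\Omega}w_k$. The last term tends to zero as $k\to\infty$. Indeed, a path starting on $\partial\Omega$ stays a fixed distance from $K$ for a short time with probability close to one, uniformly over inputs.

Therefore $v(x)$ dominates $\mathbb E_x\int_0^{\tau_K}e^{-t}g(X_t)dt$ for every input, where $\tau_K$ is the exit time from $K$. Exhausting $\Omega$ by compact sets gives $v\ge\mathcal Vg$. ∎

**Theorem 3 (Nearly optimal smooth SCBFs).** *Let Assumptions 1 and 2 hold, with $b$ Lipschitz on $\overline\Omega\times U$ and $\gamma^*<\infty$. No SCBF has decay rate below $\gamma^*$. For every $\gamma>\gamma^*$, $\varepsilon>0$, and compact $K_0\subset\Omega$, there is an SCBF $h\in C_c^\infty(\Omega)$ with decay rate $\gamma$ such that*

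$$0\le h\le\psi^*\ \text{ on }\Omega,\qquad h\ge\psi^*-\varepsilon\ \text{ on }K_0.$$

*If $U$ is convex and $b$ is affine in $u$, its backup policy can be chosen smooth on $\overline\Omega$.*

*Proof.* The first claim follows from (4). Write $\psi=\psi^*$. We may assume that $\varepsilon<1$ and that $\psi>\varepsilon$ somewhere on $K_0$. A nonnegative SCBF remains valid at every larger rate. We may thus also assume that

$$\lambda:=\frac{1+\gamma^*}{1+\gamma}\ge1-\frac\varepsilon2.$$

For $t\le s$, Lemma 1 gives $e^{\gamma^*(s-t)}T^u_s\psi\le T^u_t\psi\le e^{-\gamma^*t}\psi$. Integrate against $e^{-t}$, optimize over $u$, and let $s\to\infty$. This yields $\mathcal V\psi=\psi/(1+\gamma^*)$.

Put $\alpha=\lambda^{-1}-1>0$. By Lemma 2 and dominated convergence, $\|\mathcal V1_{B_l}\|\to0$ whenever $B_l\downarrow\emptyset$. Choose first $0<\delta<\varepsilon/4$, and then a compact $K$ with $K_0\subset K\subset\Omega$, such that

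$$(1+\gamma)\|\mathcal V1_{\{0<\psi<\delta\}}\|\le\frac\alpha4,\qquad(1+\gamma)\|\mathcal V1_{\Omega\setminus K}\|\le\frac{\alpha\delta}4.$$

Let $0\le\zeta\le1$ be continuous, equal to one on $K\cap\{\psi\ge\delta\}$, and compactly supported in $\{\psi>\delta/2\}$. Put $g=\zeta\psi$. Then $\psi-g\le\delta1_{\{0<\psi<\delta\}}+1_{\Omega\setminus K}$. By sublinearity,

$$(1+\gamma)\mathcal Vg\ge(1+\alpha)\psi-\frac{\alpha\delta}2>g\qquad\text{on }\operatorname{supp}g.$$

Apply Lemma 6 with source $(1+\gamma)g$. We obtain a smooth $\phi$ with $\phi\le\psi/\lambda$ in $\Omega$ and $\phi>g$ on $\operatorname{supp}g$. The set $\Lambda=\{\phi\ge0\}\cap\overline\Omega$ is a compact subset of $\Omega$, on which

$$\max_u\mathcal A^u\phi+\gamma\phi>(1+\gamma)(\phi-g)\ge0.$$

By compactness, there are $\eta>0$ and a finite open cover of $\Lambda$ such that, on each member, one constant input gives $\mathcal A^u\phi+\gamma\phi\ge\eta$. Selecting among these inputs gives a Borel policy $\pi$ with this inequality on $\Lambda$. In the convex affine case, a partition of unity gives a smooth one.

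On $\Omega$, set $h_0=\rho\chi(\phi/\rho-1)$, where $0<\rho<\min(\varepsilon/4,\eta/\gamma)$. This function is smooth and supported in $\Lambda$, with $(\phi-\rho)^+\le h_0\le\phi^+$. Put $\theta=\chi'(\phi/\rho-1)\in[0,1]$. Convexity of $\chi$ gives

$$\mathcal A^\pi h_0+\gamma h_0\ge\theta(\eta-\gamma\phi)+\gamma h_0\ge\theta(\eta-\gamma\rho)\ge0.$$

Finally, $h=\lambda h_0$ satisfies $h\le\psi$ on $\Omega$. On $K_0$ it satisfies $h\ge\lambda(\psi-\delta-\rho)\ge\psi-\varepsilon$, so $\max h>0$. ∎

### D. Input-Dependent Full-Rank Diffusion

When the input changes the diffusion matrix, Girsanov's theorem no longer applies. For full-rank noise, parabolic estimates supply the hypotheses of Lemma 5 instead.

**Theorem 4.** *Consider $dX_t=f(X_t,u_t)dt+\sigma(X_t,u_t)dW_t$, with $f,\sigma$ Lipschitz and $\sigma$ of full row rank on $\overline\Omega\times U$. Let $\Omega$ be connected and satisfy the uniform exterior cone condition. Define $S_t$ and $Z^*$ by optimizing over all controlled weak solutions. Then $\gamma^*<\infty$, and (12) holds with $c^*\ge1$ and an everywhere positive $\psi^*\in C_0(\Omega)$.*

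*Proof.* We use two standard results for such domains.

- For $\beta\in C_0(\Omega)$, the equation $\partial_tv=\max_u\mathcal A^uv$ has a solution with initial value $\beta$ and zero lateral values. It is continuous up to the boundary [23] and classical in the interior [24].
- Let $w$ be a continuous solution, classical in the interior, of a uniformly parabolic linear equation with bounded measurable coefficients and zero lateral values. Then $w$ obeys the strong maximum principle, and $\|w(1,\cdot)\|_{C^\alpha(\overline\Omega)}\le C\|w(0,\cdot)\|$. The constants $\alpha>0$ and $C$ depend only on $\Omega$ and the coefficient and ellipticity bounds [23], [25].

Itô's formula, with a Borel maximizing feedback for the lower bound, identifies $v(t,\cdot)$ with $S_t\beta$. Thus $S_t$ is a monotone sublinear contraction semigroup on $C_0(\Omega)$.

The difference $w$ of two solutions satisfies $\min_u\mathcal A^uw\le\partial_tw\le\max_u\mathcal A^uw$. It therefore solves a linear equation as in the second result. In particular, $S_1$ is compact.

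For nonzero $0\le\beta\in C_c(\Omega)$, the strong maximum principle gives $S_1\beta\ge c\beta$ with $c>0$. Hence $\gamma^*<\infty$. Take $0\le\beta_l\uparrow1$ in $C_0(\Omega)$. Monotone convergence gives $S_t\beta_l\uparrow Z^*(t,\cdot)$, so the Krein–Rutman eigenvalue of $S_1$ is $e^{-\gamma^*}$.

For $F_t=e^{\gamma^*t}S_t$, the Hölder estimate gives (A1) and the second alternative of (A3). The strong maximum principle gives (A2). Compactness also shows that $S_1\beta_l\to Z^*(1,\cdot)$ in $C_0(\Omega)$, so $Z^*(t+1,\cdot)=S_tZ^*(1,\cdot)$. Lemma 5 now yields (12), and $Z^*(t,\cdot)\ge e^{-\gamma^*t}\psi^*$ gives $c^*\ge1$. ∎

## V. Examples and Discussions

In this section, $f_0(x)=Ax$ and $\sigma=\Sigma$ is constant, with $(A,\Sigma)$ controllable. The function $b$ may be nonlinear. The reference transition laws are nondegenerate Gaussians, so Assumption 2 holds.

A *safe path* is a solution of $\dot\xi=A\xi+\Sigma w$, with $w$ piecewise continuous, that stays in $\Omega$. The reference process depends continuously on the Brownian path. Hence, for open $V$ and $t>0$, we have $P_t1_V(x)>0$ exactly when a safe path of duration $t$ joins $x$ to $V$.

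### A. Convex Safe Sets

**Corollary 2.** *For these systems, let $\Omega$ be convex and contain the origin. Then exactly one class has finite rate. Consequently (12) holds, and the dominant eigenfunction is unique.*

*Proof.* By controllability, any $y$ can be joined to or from the origin in unit time by a solution of norm at most $C|y|$. For a small ball $V$ about the origin, $P_11_V$ is therefore positive on $\overline V$. Thus $P_11_V\ge c1_V$ with $c>0$, and (6) gives $\gamma^*<\infty$.

Let $D$ have finite rate. The endpoints of safe paths of positive duration from a point of $D$ form an open set. This set meets $O_D$, and the intersection lies in $D$. Hence $D$ has an interior point $x$. Choose a ball $V\subset D$ about $x$ and $\varepsilon>0$ with $(1-\varepsilon)V\subset D$.

By Lemma 4, for every large integer $k$ there is a safe path $\xi$ of duration $k$ from $x$ to $V$. By convexity, the paths $\lambda\xi$ with $0\le\lambda\le1-\varepsilon$ stay at distance at least $\varepsilon\operatorname{dist}(0,\partial\Omega)$ from the boundary. For large $k$, corrections of size $O(1/k)$ therefore let us change $\lambda$ by $(1-\varepsilon)/k$ per unit time without leaving $\Omega$.

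Decreasing $\lambda$ joins $(1-\varepsilon)x$ to the origin. Increasing it joins the origin to $(1-\varepsilon)\xi(k)$. Both points lie in $D$, so $0\in D$. ∎

This covers integrator chains of any order, with noise only in the highest derivative, on boxes containing the origin. It also covers the cart-pole of [1] with noise only in its two velocity channels.

### B. Double Integrator with Rank-Deficient Diffusion

Consider the system of [1, Section VI-D]:

$$dq_t=v_t\,dt,\qquad dv_t=u_t\,dt+dW_t,\qquad|u_t|\le1.$$

On the box $(-1,1)\times(-2,2)$, any two states are joined by a safe path: brake quickly, move slowly, and accelerate quickly. The box is thus one class. By Corollary 2, (12) holds with $\psi^*>0$. The same is true for every fixed Borel policy, which proves the behavior observed numerically in [1].

However, $\psi^*$ is not an SCBF. Start the reference process at $(q,1)$ with $-1<q<-\frac12$. On the event $\sup_{t\le1/2}|W_t|<\frac12$, it survives and ends in $[-\frac34,\frac14]\times[\frac12,\frac32]$. By (6), $\psi^*(q,1)$ stays bounded away from zero as $q\downarrow-1$.

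Expansion (1) can also fail. For an integer $\nu\ge1$, let

$$\Omega_\nu=\Big(\bigcup_{j=1}^{\nu}(3j-1,3j+1)\times(-2,2)\Big)\cup\Big((2,3\nu+1)\times(1,2)\Big).$$

This connected polygon satisfies the uniform exterior cone condition. It consists of $\nu$ copies of the box, joined by corridors in which $v>1$.

A corridor can be crossed only to the right, and it is left within unit time. Each corridor $\Omega_\nu\cap\{3j+1\le q<3j+2\}$ is therefore a block of infinite rate. Each set $D_j=\Omega_\nu\cap\{3j-1\le q<3j+1\}$ is a class, because its entrance edge leads into the box and lies in the box's closure.

Staying in $D_j$ means staying in its box at all positive times. By translation invariance, every $D_j$ has the rate of the original box. Since $D_1\leadsto\cdots\leadsto D_\nu$, Theorem 2 gives

$$Z^*(t,x)\sim c^*\,t^{\nu-1}e^{-\gamma^*t}\psi^*(x),\qquad x\in D_1.$$

The argument also applies with $U=\{0\}$. Thus the full-rank assumption behind (1) cannot simply be replaced by Hörmander's condition, even for a constant policy.

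## VI. Conclusion

For matched inputs and a strong Feller reference process, we determined the leading term of the optimal safety probability on any bounded open set with finite decay rate. Its exponential rate comes from the slowest-decaying classes, and its polynomial factor from the longest chain of such classes. For Lipschitz coefficients, that rate is also the infimum of the decay rates of smooth SCBFs.

Several questions remain. Optimal control with rank-deficient noise is not covered when the input is unmatched or changes the diffusion matrix. The gap $a-\gamma^*$ comes from compactness and is not explicit, and we give no rate for the remainder in (11) when $\nu^*\ge2$. Finally, Corollary 1 optimizes the input throughout each step. It does not establish convergence of the power-policy iteration of [1], which freezes the policy during each step.
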